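\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\calf}{\mathcal{F}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\lip}{\mathrm{Lip}_1}
\newcommand{\smce}{\mathrm{smCE}}
\newcommand{\err}{\mathrm{err}_n}
\newcommand{\rad}{\mathfrak{R}_{\cald,n}}
\newcommand{\erad}{\hat{\mathfrak{R}}_S}
\newcommand{\conf}{\varepsilon_{n,\delta}}

\title{A Contraction-Free Proof of the Smooth Calibration Bound\\ for $L_2$-Regularized Empirical Risk Minimization}
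\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujisawa and Futami bounded the smooth calibration error of $L_2$-regularized empirical risk minimization over a class closed under Lipschitz updates. We give a short proof of their theorem that needs no post-processing gap, decomposition into squares, or contraction inequality. The reason is that every calibration test function is a signed linear combination of four members of the class. This also lowers the coefficient of the Rademacher complexity from $6$ to $4$. The original hypotheses, read literally, admit no nonempty class, so we carry out the proof under a weaker assumption that holds for monotone and Laplace-kernel predictors. Under that assumption the confidence term doubles. We show by an example that the original proof also needs a larger confidence term there.
\end{abstract}

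\section{Introduction}

A probability forecast is calibrated when events assigned probability $v$ occur with frequency $v$. The smooth calibration error (CE)~\citep{kakade,unify} measures departures from this ideal by correlating the residual with Lipschitz functions of the forecast. \citet{when} related it to the \emph{post-processing gap}, the largest decrease in squared loss available from a Lipschitz update $f\mapsto f+h\circ f$.

\citet{ff} obtained a finite-sample guarantee for $L_2$-regularized empirical risk minimization (ERM). Their main result, Theorem~4 of~\citep{ff}, concerns a class $\calf$ of $[0,1]$-valued functions of norm at most one that is closed under these updates. It states that, with probability at least $1-\delta$, every $f\in\calf$ satisfies
\begin{equation}\label{eq:original}
\smce(f,\cald)\le\sqrt{\lambda+\err(f)}+6\,\rad(\calf)+\conf,
\qquad \conf\coloneqq\sqrt{\frac{\log(1/\delta)}{2n}}.
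\end{equation}
Here $\lambda$ is the regularization coefficient, $\err$ the optimization error, and $\rad$ the Rademacher complexity. The difficulty is to control the product $h(f(x))(y-f(x))$ uniformly in both $f$ and $h$. Their proof splits this product into three squares and applies the contraction inequality to each.

We observe that no nonlinear comparison is needed. If $h$ is bounded and Lipschitz, then so is $(1-2v)h(v)$. The closure assumption therefore applies to this product too, and the complexity bound follows from two inclusions between sets of functions (Lemma~\ref{lem:key}). The complete proof is in Section~\ref{sec:main}. Its only outside ingredient is the textbook Rademacher bound, whose argument the original proof also uses.

The hypotheses of~\eqref{eq:original} need care. Closure puts both $f+1$ and $f-1$ in $\calf$, which is impossible for $[0,1]$-valued functions. A proof valid only under these hypotheses would have no content. We therefore assume less: the predictors being evaluated are $[0,1]$-valued, but their updates may leave $[0,1]$. Theorem~\ref{thm:main} holds under this assumption and contains the original statement as a special case. Section~\ref{sec:classes} gives examples, explains how the confidence term changes, and treats clipped updates. Nothing in that section is needed for the main proof.

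\section{Preliminaries}

All functions and suprema below are assumed measurable, and $\delta\in(0,1)$.

\subsection{Binary Classification and the Smooth CE}

Let $\cald$ be a distribution on $\mathcal Z=\calx\times\{0,1\}$, and let $S=\{(X_i,Y_i)\}_{i=1}^n$ consist of independent draws from $\cald$. We write $\Ex_\cald$ for expectation under $\cald$ and $\Ex_S$ for the average over the sample. Let $\lip$ be the set of $1$-Lipschitz maps $h:[0,1]\to[-1,1]$.

\begin{definition}[Smooth CE~\citep{kakade,unify}]
For $f:\calx\to[0,1]$ and $h\in\lip$, define the test function $\phi_{f,h}(x,y)\coloneqq h(f(x))(y-f(x))$. The population and training smooth CE are
\[
\smce(f,\cald)\coloneqq\sup_{h\in\lip}\Ex_\cald\,\phi_{f,h},
\qquad
\smce(f,S)\coloneqq\sup_{h\in\lip}\Ex_S\,\phi_{f,h}.
\]
\end{definition}

\subsection{Rademacher Complexity}

For a nonempty class $\mathcal A$ of real functions on $\mathcal Z$, put
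\[
\erad(\mathcal A)\coloneqq\Ex_\sigma\sup_{\phi\in\mathcal A}\frac1n\sum_{i=1}^n\sigma_i\phi(X_i,Y_i),
\]
where $\sigma$ is uniform on $\{\pm1\}^n$. Its expectation over the sample is $\rad(\mathcal A)$. Functions on $\calx$ are regarded as functions on $\mathcal Z$. The quantity $\erad$ is monotone under inclusion. For $t>0$ and a fixed function $s:\mathcal Z\to\{\pm1\}$, it satisfies
\begin{equation}\label{eq:rules}
\erad(\mathcal A+\mathcal A')=\erad(\mathcal A)+\erad(\mathcal A'),
\qquad
\erad(ts\mathcal A)=t\,\erad(\mathcal A).
\end{equation}
Indeed, a supremum over a sum of sets splits into two suprema, and $(\sigma_i s(X_i,Y_i))_i$ is again uniform on $\{\pm1\}^n$.

\begin{lemma}[Rademacher bound; Theorem~3.3 in~\citep{mohri}]\label{lem:standard}
Suppose that every $\phi\in\mathcal A$ takes values in an interval of length $c$. With probability at least $1-\delta$, every $\phi\in\mathcal A$ satisfies
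\[
\Ex_\cald\,\phi\le\Ex_S\,\phi+2\,\rad(\mathcal A)+c\,\conf.
\]
\end{lemma}

The textbook states this for the interval $[0,1]$, and the same proof gives the form above. Replacing one observation changes $\sup_\phi(\Ex_\cald\phi-\Ex_S\phi)$ by at most $c/n$, so McDiarmid's inequality applies. Symmetrization bounds the mean of this supremum by $2\rad(\mathcal A)$.

\section{Calibration of Regularized Empirical Risk Minimization}

We first prove the main theorem (Section~\ref{sec:main}) and then examine the classes to which it applies (Section~\ref{sec:classes}).

\subsection{Smooth CE Analysis without Contraction}\label{sec:main}

\textbf{Regularized ERM with the squared loss:}
Let $\calf$ be a class of real functions on $\calx$, with a norm or seminorm satisfying $\|g\|_\calf\le1$ for all $g\in\calf$. For $\lambda\ge0$, define
\[
L_n(g)\coloneqq\Ex_S(Y-g(X))^2+\lambda\|g\|_\calf^2,
\qquad
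\err(f)\coloneqq L_n(f)-\inf_{g\in\calf}L_n(g).
\]

\begin{assumption}\label{ass:update}
The subclass $\calf_0\subseteq\calf$ is nonempty and consists of $[0,1]$-valued functions, and $f+h\circ f\in\calf$ for all $f\in\calf_0$ and $h\in\lip$.
\end{assumption}

The hypotheses of~\citep{ff} are the case $\calf_0=\calf$.

\medskip\noindent\textbf{The smooth CE on the sample:}
The first step is Theorem~3 of~\citep{ff}. We prove it directly, using the choice of step size from the proof of Theorem~2.4 in~\citep{when}.

\begin{theorem}\label{thm:train}
Under Assumption~\ref{ass:update}, every $f\in\calf_0$ satisfies $\smce(f,S)\le\sqrt{\lambda+\err(f)}$.
\end{theorem}

\begin{proof}
Fix $h\in\lip$ and put $a=\Ex_S\,\phi_{f,h}\in[-1,1]$. Since $ah\in\lip$, the function $g=f+a\,h\circ f$ lies in $\calf$. Expanding the square gives
\[
\err(f)\ge L_n(f)-L_n(g)
=2a^2-a^2\,\Ex_S\big[h(f(X))^2\big]+\lambda\big(\|f\|_\calf^2-\|g\|_\calf^2\big)
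\ge a^2-\lambda.\qedhere
\]
\end{proof}

\noindent\textbf{The smooth CE on the population:}
The following lemma replaces the decomposition into squares and the three contraction steps. Let $\Phi\coloneqq\{\phi_{f,h}:f\in\calf_0,\ h\in\lip\}$.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:update}, $\erad(\Phi)\le2\,\erad(\calf)$ for every sample $S$.
\end{lemma}

\begin{proof}
For $h\in\lip$, put $\tilde h(v)=\frac13(1-2v)h(v)$. This function is bounded by $\frac13$ and has Lipschitz constant at most $\frac13(2+1)=1$, so $\tilde h\in\lip$. We have
\[
h(v)(y-v)=\tfrac12(2y-1)\,h(v)+\tfrac32\,\tilde h(v),
\qquad
h\circ f=\tfrac12(f+h\circ f)-\tfrac12(f-h\circ f).
\]
With $\calu=\{h\circ f:f\in\calf_0,\ h\in\lip\}$, these identities give
\[
\Phi\subseteq\tfrac12(2y-1)\,\calu+\tfrac32\,\calu,
\qquad
\calu\subseteq\tfrac12\calf-\tfrac12\calf.
\]
Since $2y-1\in\{\pm1\}$, Eq.~\eqref{eq:rules} yields $\erad(\Phi)\le2\,\erad(\calu)\le2\,\erad(\calf)$.
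\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:update}, with probability at least $1-\delta$, every $f\in\calf_0$ satisfies
\[
\smce(f,\cald)\le\sqrt{\lambda+\err(f)}+4\,\rad(\calf)+c\,\conf
\]
with $c=2$. Under the original hypothesis $\calf_0=\calf$, one may take $c=\frac12$, which implies~\eqref{eq:original}.
\end{theorem}

\begin{proof}
We always have $|\phi_{f,h}|\le1$. If $\calf_0=\calf$ and $v=f(x)$, then $v\pm h(v)\in[0,1]$, so
\[
|\phi_{f,h}(x,y)|\le\min(v,1-v)\max(v,1-v)\le\tfrac14.
\]
In either case the test functions take values in $[-c/2,c/2]$. By Lemmas~\ref{lem:standard} and~\ref{lem:key}, with probability at least $1-\delta$,
\[
\Ex_\cald\,\phi_{f,h}\le\Ex_S\,\phi_{f,h}+4\,\rad(\calf)+c\,\conf
\qquad\text{for all }f\in\calf_0,\ h\in\lip.
\]
Take the supremum over $h$ and apply Theorem~\ref{thm:train}.
\end{proof}

\subsection{Function Classes and the Confidence Term}\label{sec:classes}

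As noted in the introduction, the case $\calf_0=\calf$ cannot occur, and we include it only to recover the original statement. Requiring closure for all members of a real-valued class, with $h$ extended to $\real$, does not help. Such a class contains $f+k$ for every integer $k$, so its Rademacher complexity is infinite. The substance of Theorem~\ref{thm:main} is thus the case $c=2$. Table~\ref{tab:summary} compares the statements.

\begin{table}[t]
\centering
\caption{Terms added to $\sqrt{\lambda+\err(f)}$ in the bound on $\smce(f,\cald)$.}
\label{tab:summary}
\smallskip
\begin{tabular}{lcccl}
\toprule
Hypotheses & Satisfiable & Complexity & Confidence & Result\\
\midrule
Original & no & $6\rad(\calf)$ & $\conf$ & Theorem~4 of~\citep{ff}\\
Original & no & $4\rad(\calf)$ & $\conf/2$ & Theorem~\ref{thm:main}\\
Assumption~\ref{ass:update} & yes & $4\rad(\calf)$ & $2\conf$ & Theorem~\ref{thm:main}\\
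Assumption~\ref{ass:update}, $\delta\ge e^{-4}$ & yes & $6\rad(\calf)$ & $\conf$ & Corollary~\ref{cor:constants}\\
Clipped updates & yes & $6\rad(\calf)$ & $2\conf$ & Theorem~\ref{thm:clip}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Examples with $\calx=\real$:}
For $h\in\lip$, the map $\kappa(v)=v+h(v)$ is nondecreasing, $2$-Lipschitz, and $[-1,2]$-valued. This gives two instances of Assumption~\ref{ass:update}.

(i) \emph{Monotone recalibration.} Let $\calf$ and $\calf_0$ consist of the nondecreasing functions with values in $[-1,2]$ and $[0,1]$, respectively, and let $\|g\|_\calf=\frac12\sup|g|$. Clipping to $[0,1]$ does not increase $L_n$, so its infimum over $\calf$ equals its infimum over $\calf_0$.

(ii) \emph{The Laplace kernel.} The reproducing kernel Hilbert space of $e^{-|x-x'|}$ is $H^1(\real)$, with $\|u\|^2=\frac12\int(u^2+u'^2)$. Let $\calf=\{u+b:\|u\|\le1,\ b\in[-1,2]\}$ and $\|u+b\|_\calf=\|u\|$. Let $\calf_0$ consist of the $[0,1]$-valued members with $\|u\|\le\frac12$. If $f=u+b\in\calf_0$, then $b\in[0,1]$ because $u$ vanishes at infinity. The function $\kappa\circ f-\kappa(b)$ and its derivative are bounded in absolute value by $2|u|$ and $2|u'|$ almost everywhere. Hence $\kappa\circ f\in\calf$. This is a quantitative form of the composition property in Theorem~5 of~\citep{ff}.

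\medskip\noindent\textbf{The confidence term:}
The proof in~\citep{ff} applies McDiarmid's inequality with differences $1/n$ to obtain
\begin{equation}\label{eq:gap}
\smce(f,\cald)-\smce(f,S)\le6\,\rad(\calf)+\conf.
\end{equation}
Test functions can range over $[-1,1]$, however, so in general the differences are $2/n$ and that argument gives $2\conf$. Appendix~\ref{app:example} shows that~\eqref{eq:gap} can fail under Assumption~\ref{ass:update}. At confidence levels up to $98\%$, our smaller complexity term absorbs the extra $\conf$.

\begin{corollary}\label{cor:constants}
Suppose that Assumption~\ref{ass:update} holds and $\log(1/\delta)\le8n\,\rad(\calf)^2$. Then, with probability at least $1-\delta$, Eq.~\eqref{eq:original} holds for every $f\in\calf_0$. The condition on $\delta$ is satisfied whenever $\delta\ge e^{-4}$.
\end{corollary}

\begin{proof}
The condition says that $\conf\le2\rad(\calf)$, so the first claim follows from Theorem~\ref{thm:main}. For the second, $\calf$ contains $f\pm1$ for any $f\in\calf_0$. Hence $\rad(\calf)\ge\frac1n\Ex|\sum_i\sigma_i|\ge(2n)^{-1/2}$, by the sharp Khintchine inequality $\Ex|\sum_i\sigma_i|\ge\sqrt{n/2}$~\citep{szarek}.
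\end{proof}

\noindent\textbf{Clipped updates:}
Another way to make the hypotheses satisfiable is to project each update onto $[0,1]$, as in~\citep{when}. Write $\Pi(v)=\min\{1,\max\{0,v\}\}$. The same splitting of the test function handles this version, again without contraction (Appendix~\ref{app:clip}).

\begin{theorem}\label{thm:clip}
In place of Assumption~\ref{ass:update}, suppose that $\calf$ is nonempty, consists of $[0,1]$-valued functions, and contains $\Pi\circ(f+h\circ f)$ for all $f\in\calf$ and $h\in\lip$. With probability at least $1-\delta$, every $f\in\calf$ satisfies
\[
\smce(f,\cald)\le\sqrt{\lambda+\err(f)}+6\,\rad(\calf)+2\,\conf.
\]
\end{theorem}

\section{Related Work}

\textbf{Calibration from loss minimization:}
The theorem reproved here, and its division into a training bound and a generalization bound, are due to \citet{ff}. They also already use closure to bound the complexity of compositions, after contraction has removed the squares. The computation in Theorem~\ref{thm:train} is the empirical form of one by \citet{when}. Our simplification is Lemma~\ref{lem:key}, which applies closure to $\tilde h$ as well as to $h$. The rules~\eqref{eq:rules} are standard, as is absorbing binary labels into the random signs~\citep[Chapter~3]{mohri}.

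\medskip\noindent\textbf{Generalization of calibration errors:}
\citet{unify} analyze estimation of the smooth CE for a fixed predictor. \citet{fn} give bounds that are uniform over a class and need no closure assumption. They use covering arguments, and their population bounds contain unspecified constants, so they do not yield~\eqref{eq:original}. \citet{ff26} give information-theoretic bounds in expectation for multicalibration, where they use the one-point sensitivity $2/n$.

\medskip\noindent\textbf{Threshold tests:}
\citet{gao} control calibration on intervals through the Rademacher complexity of thresholded predictors, and \citet{rossellini} study the corresponding cutoff calibration error. The proof of Theorem~\ref{thm:clip} also passes through thresholds, using the classical representation of a function of bounded variation as an integral of step functions.

\section{Conclusion and Limitation}

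Closure under Lipschitz updates expresses each calibration test function linearly in members of the hypothesis class. With one expansion of a square and the standard Rademacher bound, this proves the main theorem of~\citep{ff} with smaller constants and extends it to hypotheses that can be met.

Under those weaker hypotheses our confidence term is $2\conf$. We have not determined whether~\eqref{eq:original} holds unchanged for all $\delta$ under Assumption~\ref{ass:update}, or with clipped updates. Appendix~\ref{app:example} refutes only the intermediate estimate~\eqref{eq:gap}. We also do not address the kernel ridge and kernel logistic regression results of~\citep{ff}. In particular, a kernel ridge solution need not lie in the class $\calf_0$ of example~(ii).

\begin{thebibliography}{10}

\bibitem[B{\l}asiok et~al.(2023a)]{unify}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran.
A unifying theory of distance from calibration.
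In \emph{STOC}, 2023. arXiv:2211.16886.

\bibitem[B{\l}asiok et~al.(2023b)]{when}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran.
When does optimizing a proper loss yield calibration?
In \emph{NeurIPS}, 2023. arXiv:2305.18764.

\bibitem[Fujisawa and Futami(2025)]{ff}
M.~Fujisawa and F.~Futami.
$L_2$-regularized empirical risk minimization guarantees small smooth calibration error.
arXiv:2510.13450, 2025.

\bibitem[Futami and Fujisawa(2026)]{ff26}
F.~Futami and M.~Fujisawa.
Information-theoretic generalization for set-input optimization-valued objectives.
arXiv:2611.10362, 2026.

\bibitem[Futami and Nitanda(2026)]{fn}
F.~Futami and A.~Nitanda.
Smooth calibration error: Uniform convergence and functional gradient analysis.
In \emph{ICLR}, 2026. Preprint version: arXiv:2505.19396.

\bibitem[Gao et~al.(2017)]{gao}
Y.~Gao, A.~Parameswaran, and J.~Peng.
On the interpretability of conditional probability estimates in the agnostic setting.
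In \emph{AISTATS}, 2017. arXiv:1506.03018.

\bibitem[Kakade and Foster(2008)]{kakade}
S.~M. Kakade and D.~P. Foster.
Deterministic calibration and Nash equilibrium.
\emph{Journal of Computer and System Sciences}, 74(1):115--130, 2008.

\bibitem[Mohri et~al.(2018)]{mohri}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}.
MIT Press, second edition, 2018.

\bibitem[Rossellini et~al.(2025)]{rossellini}
R.~Rossellini, J.~A. Soloff, R.~F. Barber, Z.~Ren, and R.~Willett.
Can a calibration metric be both testable and actionable?
arXiv:2502.19851, 2025.

\bibitem[Szarek(1976)]{szarek}
S.~J. Szarek.
On the best constants in the Khinchin inequality.
\emph{Studia Mathematica}, 58(2):197--208, 1976.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:clip}}\label{app:clip}

Clipping does not increase the squared loss. The proof of Theorem~\ref{thm:train} therefore gives the same training bound with $g=\Pi\circ(f+a\,h\circ f)$. It remains to bound the complexity of the test functions.

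\medskip\noindent\textbf{Reduction to thresholds:}
Fix $S$. For $\tau\in\{\pm1\}^n$, write $\langle\tau,g\rangle=\frac1n\sum_i\tau_ig(X_i)$. Let $M(\tau)$ and $m(\tau)$ be the larger and the smaller of the two numbers $\sup_{f\in\calf}\langle\pm\tau,f-\frac12\rangle$. The updates $h\equiv\pm1$ put the constants $0$ and $1$ in $\calf$. Thus
\begin{equation}\label{eq:Mm}
|\langle\tau,1\rangle|\le2m(\tau),
\qquad
\Ex_\sigma[M(\sigma)+m(\sigma)]=2\,\erad(\calf).
\end{equation}
For $f\in\calf$ and $t\in[0,1]$, applying the update $h(v)=v-t$ a total of $k$ times shows that $\Pi\circ(t+2^k(f-t))\in\calf$. If $t$ is none of the values $f(X_i)$, these functions converge on the sample to $\mathbf 1[f>t]$. For such $t$, we get $|\langle\tau,\mathbf 1[f>t]-\frac12\rangle|\le M(\tau)$.

For a Lipschitz function $w$ on $[0,1]$, put $\bar w=\frac12(w(0)+w(1))$. Then $w(v)-\bar w=\int_0^1w'(t)(\mathbf 1[v>t]-\frac12)\,dt$, and so
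\begin{equation}\label{eq:variation}
\langle\tau,w\circ f-\bar w\rangle\le M(\tau)\int_0^1|w'|.
\end{equation}

\noindent\textbf{Total variation:}
Fix $h\in\lip$ and let $u(v)=(\frac12-v)h(v)$, so that $u'=(\frac12-v)h'-h$ almost everywhere. We claim that $\int_0^1|u'|\le1$. By reflection about $\frac12$, it suffices to bound the integral over $[0,\frac12]$ by $\frac12$, and we may assume $h(0)\ge0$. If $h(0)\ge\frac12$, then $h(v)\ge\frac12-v$. In this case $u'\le0$ on $[0,\frac12]$, and the integral equals $u(0)\le\frac12$. If $h(0)<\frac12$, then $|h(v)|\le\frac12+v$, so $|u'|\le1$ on $[0,\frac12]$. This proves the claim.

\medskip\noindent\textbf{Combining the bounds:}
Put $\tau_i=\sigma_i(2Y_i-1)$. Since $|\bar h|\le1$ and $\int_0^1|h'|\le1$, Eqs.~\eqref{eq:Mm} and~\eqref{eq:variation} give
\[
\frac1n\sum_{i=1}^n\sigma_i\big(\phi_{f,h}(X_i,Y_i)-\bar u\big)
=\tfrac12\langle\tau,h\circ f\rangle+\langle\sigma,u\circ f-\bar u\rangle
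\le m(\tau)+\tfrac12M(\tau)+M(\sigma).
\]
The right side does not depend on $f$ or $h$. As $\tau$ is uniform and $m\ge0$, its expectation is at most $3\,\erad(\calf)$. Apply Lemma~\ref{lem:standard} with $c=2$ to the functions $\phi_{f,h}-\bar u$. The constants $\bar u$ cancel between $\Ex_\cald$ and $\Ex_S$, and the training bound completes the proof.\qed

\section{Additional Discussion of the Confidence Term}\label{app:example}

We show that the probability that~\eqref{eq:gap} fails can exceed $\delta$. Let $\calx=\{0,1\}$, let $\calf_0$ consist of all $[0,1]$-valued functions, and let $\|g\|_\calf=\frac12\max|g|$. For Assumption~\ref{ass:update}, take $\calf$ to be all $[-1,2]$-valued functions. For clipped updates, take $\calf=\calf_0$. In both cases $\rad(\calf)\le3/\sqrt n$.

Let $f(x)=x/2$, and let $\cald$ give the points $(0,1)$, $(1,1)$, $(1,0)$ probabilities $\frac12$, $\frac13$, $\frac16$. Under any weights $p_1,p_2,p_3$ on these points, the mean of $\phi_{f,h}$ is $p_1h(0)+\frac12(p_2-p_3)h(\frac12)$. This is maximized by $h\equiv1$ when $p_2\ge p_3$. That condition holds for $\cald$, and it holds for the sample with probability tending to one.

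The residual $Y-f(X)$ has mean $\frac7{12}$, second moment $\frac58$, and variance $\frac{41}{144}$. By the central limit theorem,
\[
\sqrt n\,\big(\smce(f,\cald)-\smce(f,S)\big)\ \xrightarrow{\ d\ }\ G\sim\mathcal N\big(0,\tfrac{41}{144}\big).
\]
For fixed $\delta$, the lower limit as $n\to\infty$ of the probability that~\eqref{eq:gap} fails is therefore at least
\[
\Pr\Big(G>18+\sqrt{\tfrac12\log(1/\delta)}\Big).
\]
As $\delta\to0$, this quantity is $\delta^{36/41+o(1)}$, which exceeds $\delta$ for all sufficiently small $\delta$.

\end{document}
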